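# The Price of Gap Stability: Optimal Packing Ratios for Offloading Equal-Size Tiles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit schedulers such as TileSR estimate the reward of every tile–device pair and run a packing rule on the estimates. TileSR's analysis needs the rule to be *gap-stable*: when no device faces a tie among its reward gains, small estimation errors must leave the output unchanged. We determine what this property costs, for arbitrary reward matrices and rules of unlimited running time. For equal-size tiles, where exact optimization takes polynomial time, the best deterministic gap-stable rule guarantees exactly $1/2$ of the optimum. If the rule may output a lottery over packings and each tile has at most $s$ eligible devices, the best guarantee is exactly $1-(1-1/s)^s$, which tends to $1-1/e$. A grid construction proves this limit, and an $s$-round parallel algorithm attains it. For unequal tiles with at most $B$ per device, the deterministic optimum is exactly $1/(B+1)$. For equal tiles and a finer gap that covers chains of up to $m$ tile moves, it is exactly $1-1/m$.**

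***Index Terms*—tile offloading, generalized assignment, reward gap, ordinal approximation, lower bounds**

## I. Introduction

TileSR, by Chen et al. [1], accelerates image super-resolution by cutting an image into equal tiles and sending the difficult ones to nearby devices. The reward of each tile on each device is unknown. The scheduler therefore samples the rewards, packs the tiles according to the estimates, and reuses that packing for a long period.

Two claims support this design. Lemma 2 of [1] states that the packing computed from the estimates *equals* the packing computed from the true rewards, once the error is small relative to a gap $\mu_{\min}$. This gap compares only two tiles at a time. Lemma 3 of [1] states that the packing earns at least half of the optimum. For equal tiles the packing problem is a weighted bipartite $b$-matching, so one half looks easy to improve. We ask how far it can be improved while the first claim is kept.

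Three difficulties arise. First, the problem is solvable in polynomial time, so computational hardness supplies no limit. Second, a rule may combine the comparisons made at all devices, and a hard example must look the same under all of them. Third, a scheduler can share time among several packings, which defeats examples that merely force one wrong choice.

Earlier work leaves the question open. The factor $1/2$ comes from the algorithm of Cohen, Katzir and Raz [3]. Visiting the devices in random order raises it to at least $0.5096$, by a theorem of Buchbinder et al. [4]. These results concern one algorithm. The impossibility results for ordinal matching in [5], [11], [12] concern rules that cannot compare the rewards of different agents, whereas our rules can.

We prove the following. The gap is that of [1], extended by the signs of the individual gains, and the rewards are arbitrary matrices.

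- **Lotteries.** For equal tiles with at most $s$ eligible devices each, the optimal gap-stable ratio is $1-(1-1/s)^s$. This is the main result. For $s\ge3$, the hard instances use ineligible pairs or, alternatively, negative rewards.
- **Single packings.** For equal tiles the optimal ratio is $1/2$, so Lemma 3 of [1] cannot be improved while Lemma 2 is kept. For unequal tiles with at most $B$ per device it is $1/(B+1)$, so those two lemmas are incompatible when $B\ge2$.
- **Finer gaps.** For equal tiles and a gap covering chains of up to $m$ moves, the optimal deterministic ratio is $1-1/m$, and no lottery exceeds $1-1/(2m)$.

## II. Motivating Example

Take two devices that hold one tile each, and three tiles $k_0,k_1,k_2$. In scenario $i\in\{1,2\}$, tile $k_0$ is worth 1 on both devices, tile $k_i$ is worth 1 on device $i$, and all other rewards are 0.

The optimum is 2 in both scenarios: device $i$ takes $k_i$ and the other device takes $k_0$. To find it, one must compare the reward of $k_1$ on device 1 with that of $k_2$ on device 2. The gap of [1] contains no such comparison. After a small perturbation, every comparison that it does contain has the same outcome in both scenarios.

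We will show that a gap-stable rule must then treat the scenarios alike. Any packing earns at most 3 in the two scenarios together. A single packing is thus limited to ratio $1/2$, and a lottery to $3/4$. The main construction nests this uncertainty along the coordinates of a grid and lowers $3/4$ towards $1-1/e$.

## III. System Model and Problem Formulation

### A. Settings

**Tiles and Devices:** A *structure* consists of tiles $\mathcal K$, devices $\mathcal D=\{1,\dots,D\}$, demands $c_{k,d}>0$, capacities $C_d$, and a set $E\subseteq\mathcal K\times\mathcal D$ of *eligible* pairs, each with $c_{k,d}\le C_d$. The set $E$ expresses the latency constraint of [1]. A *packing* is a subset of $E$ that uses each tile at most once and respects all capacities.

Tiles are *equal* if $c_{k,d}$ does not depend on $k$. Device $d$ then holds at most some integer number $b_d$ of tiles. We use $s$ for a bound on the number of eligible devices per tile, and $B$ for a bound on the number of tiles that fit together on one device.

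**Rewards:** Every pair has a real reward $r_{k,d}$. As in the analysis of [1, Sec. V], no relation among the entries is assumed. An unassigned tile has *holder* 0 and reward $r_{k,0}=0$. We write $r(M)$ for the reward of a packing $M$ and $\mathrm{OPT}(r)$ for the maximum.

**Gap:** The *gain* of moving tile $k$ from holder $a\ne d$ to device $d$ is
$$g_d(k,a)=r_{k,d}-r_{k,a}.$$
The *tests* are the linear forms
$$g_d(k,a)\qquad\text{and}\qquad g_d(k,a)-g_d(k',a')\quad(k\ne k'). \tag{1}$$
The gap $\mu(r)$ is the least absolute value of a test.

Tests of the second kind give exactly the quantities $\mu_1,\mu_2,\mu_3$ of [1], according to whether two, one or none of $a,a'$ are 0. Hence $\mu\le\mu_{\min}$. We add the first kind because a rule must be able to tell whether a move helps at all.

**Finer Gaps:** A *chain* of length $n$ consists of distinct tiles $k_1,\dots,k_n$ and holders $a_0,\dots,a_n$, where $a_{i-1}\neq a_i$ and $a_1,\dots,a_{n-1}\ne0$. It moves each $k_i$ from $a_{i-1}$ to $a_i$, and its test is
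$$\sum_{i=1}^n\left(r_{k_i,a_i}-r_{k_i,a_{i-1}}\right). \tag{2}$$
The gap $\mu^{(m)}$ is the least absolute value of (2) over chains of length at most $m$. Chains of lengths 1 and 2 give the tests (1) up to sign, so $\mu^{(2)}=\mu$.

### B. Problem Formulation

A *rule* knows the structure and receives $r$. A *deterministic rule* outputs a packing, and a *lottery rule* outputs a distribution over packings. A rule has *ratio* $\rho$ if its expected reward is at least $\rho\,\mathrm{OPT}(r)$ whenever $\mu(r)>0$.

A rule is **gap-stable** if every $r$ with $\mu(r)>0$ has a neighborhood on which the output is constant. Using $\mu^{(m)}$ in place of $\mu$ defines **$m$-stable** rules and their ratio. We seek the largest ratio of such rules.

**Model Discussion:** Lemma 2 of [1] asserts a constant output for errors up to $2\mu_{\min}/(9\overline K)$, where $\overline K=\max C_d/c_{k,d}$. Every rule with that property is gap-stable. This remains true if the radius is replaced by any positive function of $\mu_{\min}$ and the structure. Longer exploration or more computation therefore cannot avoid our bounds.

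## IV. Parallel Fractional Packing Algorithm

The packing algorithm of [1], [3] visits the devices one at a time. Each device takes the tiles that are most profitable given their current holders. Alg. 1 instead lets all devices act together on fractions of tiles.

Let $x_{k,a}$ be the fraction of tile $k$ held by $a$. In each round, every eligible device is offered a $1/s$ share of *each* piece of the tile. At most $s$ devices receive an offer, so their claims never conflict. A device selects among its offers by sorting gains, and never uses their magnitudes.

---
**Algorithm 1** Share-and-Claim Packing for Equal Tiles

**Input:** $E$, $\{b_d\}$, $s$, and the signs of the tests (1)

1. Set $x_{k,0}\leftarrow1$ and $x_{k,d}\leftarrow0$ for all $k,d$.
2. Repeat $s$ times:
   - Each device $d$ lists the pairs $(k,a)$ with $(k,d)\in E$, $a\neq d$ and $g_d(k,a)>0$, by decreasing gain.
   - Starting with budget $b_d/s$, it goes down the list and claims $z_d(k,a)=\min\{x_{k,a}/s,\ \text{remaining budget}\}$.
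   - Simultaneously for all claims, move $z_d(k,a)$ from $x_{k,a}$ to $x_{k,d}$.
3. Write $(x_{k,d})$ as a convex combination of packings, by a fixed procedure that does not read $r$.

**Output:** this convex combination

---

During exploitation, the scheduler draws one packing from the output in each time slot. Every slot then respects all capacities.

## V. Performance Analysis

A *cell* is a nonempty set consisting of all matrices on which the tests have prescribed nonzero signs. The two lemmas below turn stability into a restriction on information. Both also hold for $m$-stable rules with the tests (2), the radius in Lemma 1 becoming $\mu^{(m)}(r)/(2m)$.

**Lemma 1 (Sign Characterization):** *A rule is gap-stable if and only if it is constant on every cell. Its output at $r$ is then unchanged by entrywise errors smaller than $\mu(r)/4$.*

*Proof.* See Appendix A. □

Call scenarios $w^1,\dots,w^n\in\mathbb R_{\ge0}^E$ *confusable* if no test that uses only entries in $E$ is positive on one scenario and negative on another.

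**Lemma 2 (Confusable Scenarios):** *Let $w^1,\dots,w^n$ be confusable.*

*(i) For every $\varepsilon>0$, some cell contains positive matrices $r^1,\dots,r^n$ with $w^i\le r^i\le w^i+\varepsilon$ on $E$.*

*(ii) If a gap-stable lottery rule has ratio $\rho$ on this structure, then one random packing $M$ satisfies $\mathbb E\,w^i(M)\ge\rho\,\mathrm{OPT}(w^i)$ for all $i$. For a deterministic rule, $M$ can be taken to be a fixed packing.*

*Proof.* See Appendix B. □

**Theorem 1 (Optimal Lottery Ratio):** *Let $s\ge2$ and $\rho_s=1-(1-1/s)^s$. Consider equal tiles with at most $s$ eligible devices each.*

*(a) Alg. 1 is gap-stable, runs in polynomial time, and has ratio $\rho_s$.*

*(b) No gap-stable lottery rule has a larger ratio, even on one structure with $s^{s-1}$ devices of unit capacity.*

*Without a bound on $s$, the optimal ratio for equal tiles is therefore $1-1/e$.*

*Proof.* See Appendix C. □

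**Theorem 2 (Optimal Deterministic Ratio):** *The optimal ratio of deterministic gap-stable rules is $1/2$ for equal tiles. For arbitrary demands with at most $B\geq1$ tiles per device, it is $1/(B+1)$. Both limits hold with two devices, all pairs eligible and all rewards positive.*

*Proof.* See Appendix D. □

**Theorem 3 (Lotteries for Unequal Tiles):** *For arbitrary demands with at most $B$ tiles per device, the optimal ratio of gap-stable lottery rules lies between $1/(H_B+1)$ and $1/H_B$, where $H_B=\sum_{j=1}^B1/j$.*

*Proof.* See Appendix E. □

**Theorem 4 (Finer Gaps):** *For equal tiles and $m\ge2$, the optimal ratio of deterministic $m$-stable rules is $1-1/m$. No $m$-stable lottery rule has ratio above $1-1/(2m)$.*

*Proof.* See Appendix F. □

The deterministic limit also applies to adaptive learners. Take the structure of Section II with independent Bernoulli rewards of means $r\in(0,1)^{3\times2}$. Say that a policy *settles at gap $\mu_0$* if there is a function $h(T)=o(T)$ with the following property. For each $r$ with $\mu(r)\ge\mu_0$, there is a packing $M(r)$ from which the policy deviates in at most $h(T)$ of the first $T$ slots in expectation, for all $T$.

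**Corollary 1 (Regret of Settling):** *For every $\varepsilon\in(0,1/2)$ there is $\mu_0>0$ such that every policy that settles at gap $\mu_0$ has regret at least $(1/2-\varepsilon)(T-h(T))\,\mathrm{OPT}(r)$ on some $r$ with $\mu(r)\ge\mu_0$.*

*Proof.* See Appendix G. □

**Discussion:** An epoch-based policy satisfying Lemmas 1 and 2 of [1] settles in this sense. The logarithmic regret against the optimum stated in [1, Theorem 1] therefore cannot hold for all reward matrices. Our results do not exclude low regret by other means. For example, solving the matching exactly on the estimates approaches the optimal reward, but that rule is not gap-stable.

## VI. Numerical Comparison

Table I evaluates the proved bounds. No experiments are involved.

**TABLE I. Optimal ratios of gap-stable rules**

| Setting | Deterministic | Lottery |
|---|---|---|
| Equal tiles, $s=2$ | $1/2$ | $3/4$ |
| Equal tiles, $s=3$ | $1/2$ | $19/27\approx0.704$ |
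| Equal tiles, $s=4$ | $1/2$ | $175/256\approx0.684$ |
| Equal tiles, $s$ unbounded | $1/2$ | $1-1/e\approx0.632$ |
| Unequal tiles, at most $B$ per device | $1/(B+1)$ | $1/(\ln B+O(1))$ |

The testbed of [1] has four collaborating devices, so Alg. 1 guarantees at least $175/256$ there. Theorem 1 is tight as a function of $s$. We do not claim tightness as a function of the total number of devices.

## VII. Related Work

**Bandit Offloading and Stability:** Wang, Ye and Lui [2] combined epoch-based exploration with successive knapsack packing before TileSR. For unequal demands they measure regret against half of the optimum, a benchmark that Corollary 1 does not contradict. Lin, Li and Chen [15] learn the output of a greedy algorithm, using gaps defined by its comparisons. Kumabe and Yoshida [16] study Lipschitz continuous matching algorithms, whose outputs may change gradually with the weights.

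**Greedy Assignment:** The sequential argument in Appendix D is that of Cohen, Katzir and Raz [3]. The recurrence that analyzes Alg. 1 is the familiar one from continuous greedy [6] and from greedy allocation under i.i.d. arrivals [7]. Alg. 1 realizes it in $s$ parallel rounds using only the signs of (1). The constant $1-(1-1/s)^s$ also occurs in LP rounding for coverage [9], an NP-hard problem. The positive half of Theorem 4 is the classical short-augmentation bound (see, e.g., [10]), which we prove in the form needed here.

**Matching from Comparisons:** With only agents' rankings and normalized values, the optimal distortion of one-sided matching is $\Theta(\sqrt n)$ for randomized rules [11] and $\Theta(n^2)$ for deterministic ones [12]. Metric weights allow constant factors [13]. Caragiannis, Gkatzelis and Homrighausen [5] obtain the tight distortion $e/(e-1)$ under a stochastic assumption on the values. Their hard instance hides which agent values an item, and our tests would reveal this. Our guarantee holds for every matrix, and our hard instance survives comparisons across devices. At the other extreme, comparisons between entire feasible solutions permit exact optimization [14].

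## VIII. Conclusion

For equal tiles, requiring a packing to be fixed by pairwise gain comparisons costs exactly half of the optimum in the worst case. Time sharing reduces the loss to exactly $(1-1/s)^s$. Two questions remain open. For equal tiles with all pairs eligible and all rewards positive, we place the optimal lottery ratio only between $1-1/e$ and $3/4$. For $m$-stable lotteries with $m\ge3$, we place it only between $1-1/m$ and $1-1/(2m)$.

## Appendix

### A. Proof of Lemma 1

The cells are open convex sets that partition $\{r:\mu(r)>0\}$. A locally constant function on a convex set is constant. Conversely, a function that is constant on each of these open sets is locally constant.

A test has at most four terms, each with coefficient $\pm1$. Errors below $\mu(r)/4$ therefore preserve all signs. A chain test has at most $2m$ such terms. □

### B. Proof of Lemma 2

(i) Give the pairs $e\in\mathcal K\times\mathcal D$ distinct values $u_e\in\{1,2,4,\dots\}$. Every nonzero linear form with coefficients in $\{0,\pm1\}$ takes a nonzero integer value at $u$. Let $\bar w$ be the average of the scenarios. For small $\eta>0$, put
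$$r^i_e=\begin{cases}w^i_e+\eta\bar w_e+\eta^2u_e,&e\in E,\\ Nu_e,&e\notin E,\end{cases}$$
where $N>\max_i\sum_{e\in E}r^i_e$. Consider a test $f$.

- Suppose $f$ uses an entry outside $E$. Those entries contribute a nonzero multiple of $N$ that does not depend on $i$. This contribution determines the sign of $f(r^i)$.
- Suppose $f$ uses only entries in $E$ and $f(\bar w)\ne0$. By confusability, each $f(w^i)$ is zero or has the sign of $f(\bar w)$. For small $\eta$, every $f(r^i)$ has that sign.
- Suppose $f$ uses only entries in $E$ and $f(\bar w)=0$. By confusability, all $f(w^i)$ vanish. Hence $f(r^i)=\eta^2f(u)\ne0$ for all $i$.

There are finitely many tests, so all $r^i$ lie in one cell when $\eta$ is small.

(ii) By Lemma 1, the rule has a common output $X_\eta$ on $r^1,\dots,r^n$. Its expected reward under $r^i$ is at least $\rho\,\mathrm{OPT}(r^i)$. Both quantities involve only entries in $E$. The distributions over packings form a compact set, so we may let $\eta\to0$ along a sequence on which $X_\eta$ converges. The limit has the required property, and it is a point mass if every $X_\eta$ is. □

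*Remarks.* A common rescaling puts all entries in $(0,1)$ without changing signs or ratios. We may also use $-Nu_e$ outside $E$. Those pairs then only reduce the reward, so they need not be declared ineligible.

*Tile-valued scenarios.* Suppose $w_{k,d}=v(k)\geq0$ for all $(k,d)\in E$. A move between two eligible devices then has gain zero. A chain test with all entries in $E$ therefore equals
$$v(k_1)\,\mathbf 1[a_0=0]-v(k_n)\,\mathbf 1[a_n=0], \tag{3}$$
and consecutive tiles of the chain share an eligible device. In particular, tile-valued scenarios are confusable for the tests (1) if each device has one ordering of its eligible tiles along which $v$ is nonincreasing in every scenario.

### C. Proof of Theorem 1

**Part (a).** *Stability.* Alg. 1 uses the signs of gains and their order at each device. For different tiles, the order is given by a test in (1). For the same tile, $g_d(k,a)-g_d(k,a')=r_{k,a'}-r_{k,a}$ is itself a gain up to sign. The output is thus constant on cells, and Lemma 1 applies.

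*Feasibility.* In one round, at most $s$ devices claim from $x_{k,a}$, and each claims at most $x_{k,a}/s$. Hence $x$ stays nonnegative, and $\sum_ax_{k,a}=1$ is preserved. The load of device $d$ rises by at most $b_d/s$ per round. The final $(x_{k,d})$ therefore lies in
$$\Big\{x\in\mathbb R^E_{\ge0}:\ \sum_dx_{k,d}\le1\ \ \forall k,\quad\sum_kx_{k,d}\le b_d\ \ \forall d\Big\}.$$
This system is totally unimodular, so the vertices of the polytope are packings. A rational point of it can be written as a convex combination of vertices in polynomial time [8]. After round $t$, all entries of $x$ are multiples of $s^{-t}$, so they have $O(s\log s)$ bits. We may assume $s\le D$, since $\rho_s$ decreases in $s$. The running time is therefore polynomial.

*Reward.* Let $p_k=\sum_ax_{k,a}r_{k,a}$ and $V=\sum_kp_k$. Each $p_k$ starts at zero and every transfer has positive gain, so $p_k\ge0$ throughout. Let $O_d$ be the set of tiles on device $d$ in an optimal packing.

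Fix a round, and let $x$, $p$ and $V$ denote the values at its start. The greedy claim of device $d$ maximizes $\sum z(k,a)g_d(k,a)$ subject to
$$0\le z(k,a)\le x_{k,a}/s,\qquad \sum z(k,a)\le b_d/s,$$
where $(k,d)\in E$ and $a\neq d$. One feasible choice is $z(k,a)=x_{k,a}/s$ for $k\in O_d$, and zero otherwise. Its value is
$$\frac1s\sum_{k\in O_d}\sum_{a\ne d}x_{k,a}(r_{k,d}-r_{k,a})=\frac1s\sum_{k\in O_d}(r_{k,d}-p_k),$$
because the omitted term $a=d$ is zero. The sets $O_d$ are disjoint and $p\ge0$. Summing over devices, the round increases $V$ by at least $(\mathrm{OPT}-V)/s$.

After $s$ rounds, $\mathrm{OPT}-V\le(1-1/s)^s\,\mathrm{OPT}$. The final $V$ is the expected reward of the output.

**Part (b).** *Structure.* Identify the devices with the points $d=(d_1,\dots,d_{s-1})$ of the grid $\{1,\dots,s\}^{s-1}$, so that $D=s^{s-1}$. Each device holds one tile. The tiles have $s$ levels.

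- For $j<s$, there is one level-$j$ tile for each grid line in coordinate direction $j$. It is eligible on the $s$ devices of that line. There are $D/s$ such tiles.
- There is one level-$s$ tile for each device, eligible only on that device.

Each device $d$ thus has exactly one eligible tile $\ell_j(d)$ at each level $j$.

*Scenarios.* For each grid point $\omega$, define a tile-valued scenario $w^\omega$ by
$$v^\omega(\ell_j(d))=\mathbf 1[\,d_i\ne\omega_i\text{ for all }i<j\,].$$
This is well defined, because all devices of a level-$j$ tile agree in the coordinates before $j$. For all $d$ and $\omega$,
$$v^\omega(\ell_1(d))\ge v^\omega(\ell_2(d))\ge\dots\ge v^\omega(\ell_s(d)).$$
By (3), the scenarios are confusable.

*Optimum.* Fix $\omega$. Give device $d$ the tile $\ell_j(d)$, where $j$ is the first index with $d_j=\omega_j$, or $j=s$ if there is none. This tile has value 1. No tile is used twice, since a line in direction $j$ contains only one point with $d_j=\omega_j$, and level-$s$ tiles are private. Hence $\mathrm{OPT}(w^\omega)=D$.

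*A fixed packing.* Let $\omega$ be uniform and put $q=1-1/s$. A level-$j$ tile has mean value $q^{j-1}$. A packing $M$ contains at most $D$ tiles. The $D$ largest means come from all tiles of levels $1,\dots,s-1$ together with $D/s$ tiles of level $s$. Therefore
$$\mathbb E_\omega\,w^\omega(M)\le\frac Ds\sum_{j=1}^sq^{j-1}=D(1-q^s).$$
The same bound holds for any random packing independent of $\omega$. Lemma 2(ii) now gives $\rho\le1-q^s=\rho_s$.

Finally, $\rho_s$ decreases to $1-1/e$, which proves the last assertion. □

### D. Proof of Theorem 2

*Achievability.* Following [3], visit the devices in a fixed order. The *candidates* of device $d$ are its eligible tiles that have positive gain relative to their current holders. The device takes a set of candidates that fits. Suppose the expected gain of this set is always at least $1/\alpha$ times that of the best such set. Earlier devices only lose tiles, so the result is a packing.

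Let $p_k\geq0$ be the final reward of tile $k$ and let $V=\sum_kp_k$. The reward of a tile never decreases. With $O_d$ as in Appendix C, the best set available to $d$ therefore gains at least $\sum_{k\in O_d}(r_{k,d}-p_k)$. The realized gains sum to $V$. Hence $\alpha\,\mathbb EV\ge\mathrm{OPT}-\mathbb EV$, that is,
$$\mathbb EV\ge\mathrm{OPT}/(\alpha+1). \tag{4}$$
For equal tiles, taking up to $b_d$ best candidates gives $\alpha=1$. For arbitrary demands, taking the single best candidate gives $\alpha=B$. Both choices depend only on the signs of (1).

*Impossibility.* Take two devices of capacity 1, with all pairs eligible. There is one tile $k_0$ of demand 1, and there are two groups $G_1,G_2$ of $B$ tiles of demand $1/B$.

In all three scenarios $w^0,w^1,w^2$, tile $k_0$ is worth 1 on both devices. In $w^i$ with $i\in\{1,2\}$, the tiles of $G_i$ are also worth 1 on device $i$. All other entries are 0.

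Write each gain at device 1 as a vector over $(w^0,w^1,w^2)$. The possible vectors are
$$(1,1,1)\ \ge\ (0,1,0)\ \ge\ (0,0,0)\ \ge\ (0,0,-1).$$
They are totally ordered coordinatewise and include the zero vector. The same holds at device 2 by symmetry. The scenarios are therefore confusable.

Suppose $\rho>0$, and let $M$ be the packing from Lemma 2(ii). Scenario $w^0$ forces $M$ to place $k_0$ on some device $i$, which is then full. Thus $w^i(M)=1$. Placing $G_i$ on device $i$ and $k_0$ on the other device earns $B+1$. Hence $\rho\le1/(B+1)$. For $B=1$ the tiles are equal, which gives the limit $1/2$. □

### E. Proof of Theorem 3

*Achievability.* We use (4). Sort the candidates of the current device by gain, $\gamma_1>\gamma_2>\dots>0$. Let $n\le B$ be the largest number of candidates that fit together. For $j\le n$, let $i_j$ be the least index such that some $j$ of the first $i_j$ candidates fit together. Let $S_j$ be the first such set in a fixed enumeration.

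Take $S_j$ with probability $1/(jH_B)$, and take nothing with the remaining probability. This distribution depends only on the structure and the signs of (1). Since $S_j$ gains at least $j\gamma_{i_j}$, the expected gain is at least $\sum_j\gamma_{i_j}/H_B$.

In any set of candidates that fits, the $j$ best members also fit. Its $j$-th best member therefore gains at most $\gamma_{i_j}$. Thus $\alpha=H_B$ is valid in (4).

*Impossibility.* Take one device of capacity 1. For $j=1,\dots,B$, class $j$ consists of $j$ tiles of demand $1/j$. In scenario $n\in\{1,\dots,B\}$, the tiles of classes $1,\dots,n$ have value 1 and the others have value 0. These scenarios are confusable by (3), and scenario $n$ has optimum $n$.

Let $y_j$ be the expected number of class-$j$ tiles in the lottery from Lemma 2(ii). Then $Y_n=\sum_{j\le n}y_j\ge\rho n$. The capacity constraint and summation by parts give
$$1\ge\sum_{j=1}^B\frac{y_j}j=\frac{Y_B}B+\sum_{n=1}^{B-1}\frac{Y_n}{n(n+1)}\ge\rho H_B.\qquad\square$$

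### F. Proof of Theorem 4

*Impossibility.* Take unit-capacity devices $1,\dots,m$ and equal tiles $t_0,\dots,t_m$. Device $i$ is eligible for $t_{i-1}$ and $t_i$. Use two tile-valued scenarios. In both, the inner tiles $t_1,\dots,t_{m-1}$ have value 1. The end tiles $(t_0,t_m)$ have values $(1,0)$ in one scenario and $(0,1)$ in the other. Each optimum is $m$.

By (3), a chain test within $E$ can take opposite signs only if its first and last tiles are the two end tiles. Such a chain has length $m+1$. The scenarios are therefore confusable for chains of length at most $m$.

A packing has at most $m$ tiles, of which at most $m-1$ are inner. Its two rewards sum to at most $2m-1$. By Lemma 2(ii), a lottery rule has ratio at most $1-1/(2m)$. The two rewards of a fixed packing are integers, so one is at most $m-1$. A deterministic rule thus has ratio at most $1-1/m$.

*Achievability.* Start from the empty packing. Call a chain *executable* if its tiles are at their stated initial holders and its moves produce a packing. While some executable chain of length at most $m$ has a positive test, apply the first one in a fixed enumeration. The reward strictly increases, so the process stops at a packing $M$. Only signs of (2) are used, so the rule is $m$-stable.

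Let $O$ be an optimal packing. All its rewards are nonnegative. Split each device $d$ into $b_d$ seats, and seat $M$ and $O$ so that common pairs use the same seat. For every tile whose holders in $M$ and $O$ differ, draw an arc from its $M$-seat to its $O$-seat. Use a fresh dummy vertex for each occurrence of holder 0. The arcs form disjoint paths and cycles, and a seat at the end of a path is empty in $M$.

Consider a component with tiles $k_1,\dots,k_n$ in order. Let $u_i$ and $o_i$ be the rewards of $k_i$ in $M$ and $O$. Let $W$ be a run of at most $m$ consecutive tiles, with last index $l$. Send $k_l$ to holder 0 and move the other tiles of $W$ along their arcs. Each of them enters a vacated seat. This operation either changes nothing or is an executable chain, so
$$\sum_{i\in W}(o_i-u_i)\le o_l. \tag{5}$$
If $W$ is a suffix of a path, the last tile can also follow its arc, and
$$\sum_{i\in W}(o_i-u_i)\le0. \tag{6}$$

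For a path, use the runs $\{l-m+1,\dots,l\}\cap\{1,\dots,n\}$ for $l=1,\dots,n+m-1$. Apply (5) when $l\le n$ and (6) otherwise. Each tile occurs in exactly $m$ runs, so summing gives
$$(m-1)\sum_io_i\le m\sum_iu_i. \tag{7}$$
For a cycle with $n>m$, summing (5) over the $n$ cyclic runs of length $m$ also gives (7). A cycle with $n\le m$ is itself an executable chain. Then $0\le\sum_io_i\le\sum_iu_i$, which implies (7).

Common pairs satisfy (7) as well. Adding over all components and common pairs gives $r(M)\ge(1-1/m)\,r(O)$. □

### G. Proof of Corollary 1

Apply Lemma 2(i) to the two scenarios of Section II, which are confusable by Appendix D with $B=1$. After halving, we obtain $r^1,r^2\in(0,1)^{3\times2}$ in one cell. If the perturbation is small enough, every packing earns at most $(1/2+\varepsilon)\mathrm{OPT}$ on at least one of them.

Let $\mu_0=\min\{\mu(r^1),\mu(r^2)\}$. Each test is linear and has the same sign at both matrices, so $\mu\ge\mu_0$ on the segment joining them.

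Take a policy that settles at gap $\mu_0$, and fix $T_0$ with $h(T_0)<T_0/2$. Let $\phi_M(r)$ be the expected fraction of the first $T_0$ slots in which it plays $M$. This is a polynomial in $r$. The sets $\{r:\phi_M(r)>1/2\}$ are open and pairwise disjoint. Each $r$ on the segment lies in the set indexed by $M(r)$. The segment is connected, so $M(r^1)=M(r^2)$.

On one of the two matrices, this common packing loses at least $(1/2-\varepsilon)\mathrm{OPT}$ per slot. It is played in at least $T-h(T)$ slots in expectation, and no slot has negative regret. □
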